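\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\E}{\mathsf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\EI}{\operatorname{EI}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}

\title{A leave-one-out proof of the simple-regret rates and\\
minimax optimality of fixed-prior expected improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a function in a reproducing-kernel Hilbert
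space (RKHS), from exact evaluations on a compact subset of $\R^d$, by
expected improvement (EI) with a fixed Gaussian-process prior. Vazquez and
Petit proved that the simple regret after $N$ steps is $O(N^{-\nu/d})$ for a
Mat\'ern kernel of smoothness $\nu>0$, and
$O(\exp[-c\min\{N,N^{1/d}\log(eN)\}])$ for the squared-exponential kernel,
even if EI is maximized only up to a constant factor. They also proved that
exact EI is minimax-rate optimal on domains with nonempty interior, up to
constants in the exponent in the second case.

We give a short, elementary proof of these theorems under the same
assumptions. The product of the successive posterior standard deviations at a
list of points does not depend on the order of the list. We may therefore
place last the point that is best predicted by all the others, and repeat.
The pigeonhole principle and Taylor's formula supply a well-predicted point,
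through a single lemma for both kernels. No Kolmogorov widths, entropy numbers,
information-gain bounds or scattered-data error estimates are needed. The
minimax lower bounds are also proved directly.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $f$ be an unknown function on a nonempty compact set $\X\subset\R^d$, with
norm at most $B$ in the RKHS $\Hk$ of a kernel $k$. The aim is to find a small
value of $f$ using few exact evaluations. The EI policy models $f$ by a
Gaussian process with covariance $\sigma^2k$. After $n_0$ initial queries, it
scores each point by the posterior expectation of the decrease that a query
there would produce in the best observed value. Exact EI queries a point of
highest score. Weak EI may query any point whose score is at least $\eta$
times the highest, for a fixed $\eta\in(0,1]$. Performance after $T=n_0+N$
evaluations is measured by the simple regret
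$$
  r_T:=\min_{1\leq j\leq T}f(x_j)-\min_{\X}f.
$$

\paragraph{Previous results and minimax comparisons.}
The criterion goes back to \citet{mockus1978} and came into wide use after
\citet{jones1998}. For Mat\'ern kernels, \citet{bull2011} identified the
minimax rate $N^{-\nu/d}$ and bounded the regret of EI by
$N^{-\min\{\nu,1\}/d}$, up to a logarithmic factor. \citet{vp2026} closed this
gap and obtained the corresponding results for the squared-exponential kernel.

Their proof starts from error estimates for kernel interpolation on grids
\citep{wendland2005}. These bound Kolmogorov widths, which bound each
eigenvalue of a Gram matrix through the Eckart--Young theorem. The resulting
determinant estimate controls the ranked posterior standard deviations at the
query points, and these are inserted in a regret recursion. A variance
estimate of \citet{yarotsky2013} gives a sharper squared-exponential rate when
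$d=1$. The squared-exponential lower bound combines the entropy estimate of
\citet{kuhn2011} with a complexity theorem of \citet{xu2024}.

\paragraph{Related work.}
The main difficulty is to show that the posterior standard deviation cannot be
large at many query points, however these are placed. The required determinant
estimate can also be derived from entropy numbers of convex hulls
\citep{li2024,santin2024,karvonen2026}, which must then be estimated in turn.
The information-gain approach of \citet{iwazaki2025} loses a logarithmic
factor for Mat\'ern kernels. For Thompson sampling, \citet{wang2026} apply the
width argument to a subsequence of the queries. For GP-UCB,
\citet[Lemma~6]{liu2026} counts queries in small cubes by local polynomial
approximation and a dimension count. That argument is close in its ingredients
to Lemma~\ref{lem:cancellation} below, but it relies on the maximization of
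the UCB score to handle the order of the queries.

\paragraph{Main results.}
We reprove the four main theorems of
\citet[Theorems~6.3, 6.6, 7.3 and~7.4]{vp2026}. They are
Theorems~\ref{thm:matern-rate} and~\ref{thm:se-rate}, on regret rates, and
Theorems~\ref{thm:matern-minimax} and~\ref{thm:se-minimax}, on minimax
optimality. The rates hold on every compact domain, uniformly over the RKHS
ball, and for any known continuous prior mean. The statements are due to
Vazquez and Petit; the contribution of this article is the proof.

\paragraph{Regret bounds from leave-one-out estimates.}
Among many points, it is easy to find one that is well predicted by \emph{all
the others}. It suffices to take a linear relation that annihilates
polynomials of low degree and to solve it for the point with the largest
coefficient. A sequential analysis needs instead a point that is well predicted
by its \emph{predecessors}, and the largest coefficient need not belong to the
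latest point. The symmetry of the Gram determinant removes this obstacle
(Lemma~\ref{lem:reordering}). To pass to regret, we observe that each step of
EI either reduces the regret by a fixed factor or queries a point whose
standard deviation is at least a fixed multiple of $r_T$. One of these
alternatives occurs at least half of the time.

\paragraph{Scope and organization.}
Sections~\ref{sec:setting}--\ref{sec:leave-one-out} prove a finite-budget bound
for any continuous kernel. Section~\ref{sec:kernels} deduces the rates, and
Section~\ref{sec:minimax} compares them with the lower bounds proved in
Appendix~\ref{app:minimax}. Only textbook facts are used without proof.

\section{Setting and preliminary results}
\label{sec:setting}

\subsection{Fixed-prior model}

Throughout, $\X\subset\R^d$ is nonempty and compact, and $k$ is a continuous
positive-semidefinite kernel on $\X$ with $k(x,x)\leq1$. Put
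$k_x:=k(\cdot,x)$. The prior is $\operatorname{GP}(\mu_0,\sigma^2k)$, where
$\sigma>0$ and $\mu_0$ is a known continuous function. The objective satisfies
$$
  f-\mu_0\in\Hk,\qquad \lVert f-\mu_0\rVert_{\Hk}\leq B,
$$
for some $B\geq0$. In particular, $f$ is continuous and has a minimizer
$x^\star$. The initial points $x_1,\ldots,x_{n_0}$, $n_0\geq1$, are arbitrary
and may contain repetitions.

Let $\Pi_n$ be the orthogonal projector of $\Hk$ onto
$V_n:=\Span\{k_{x_1},\ldots,k_{x_n}\}$. After $n$ exact evaluations, the
posterior distribution at $x$ is normal with mean $\mu_n(x)$ and standard
deviation $\sigma s_n(x)$, where
$$
  \mu_n=\mu_0+\Pi_n(f-\mu_0),\qquad s_n(x)=\dist(k_x,V_n).
$$
Since $f(x)-\mu_n(x)=\langle f-\mu_0,k_x-\Pi_nk_x\rangle_{\Hk}$, we have
\begin{equation}
  |f(x)-\mu_n(x)|\leq Bs_n(x).
  \label{eq:error}
\end{equation}

\subsection{Expected improvement and simple regret}

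Write $f_n^{\min}:=\min_{j\leq n}f(x_j)$. The regret
$r_n=f_n^{\min}-f(x^\star)$ is nonnegative and nonincreasing, and
$|f-\mu_0|\leq B$ gives
$$
  r_n\leq R:=2B+\max_\X\mu_0-\min_\X\mu_0.
$$
Let $\xi$ be a standard normal variable. The actual and expected improvements
at $x$ are
$$
  I_n(x):=\bigl(f_n^{\min}-f(x)\bigr)_+,\qquad
  \EI_n(x):=\E\bigl(f_n^{\min}-\mu_n(x)+\sigma s_n(x)\xi\bigr)_+.
$$
Thus $I_n(x^\star)=r_n$ and $I_n(x_{n+1})=r_n-r_{n+1}$. A \emph{weak-EI
trajectory} with parameter $\eta\in(0,1]$ is a sequence of query points such
that
\begin{equation}
  \EI_n(x_{n+1})\geq\eta\sup_{x\in\X}\EI_n(x),\qquad n\geq n_0.
  \label{eq:weak-ei}
\end{equation}
Exact EI is the case $\eta=1$. We always write $N:=T-n_0$.

\section{EI comparison and one-step regret bound}
\label{sec:one-step}

The two results of this section are versions of \citet[Lemma~8]{bull2011} and
\citet[Proposition~3.2 and Lemma~B.1]{vp2026}. Crude constants suffice, so the
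closed form of EI is not needed. Set
$$
  C:=B+\sigma,\qquad \kappa:=\mathsf P(\xi\geq B/\sigma),\qquad
  \theta:=\eta\kappa\in(0,1/2].
$$
The constant $\kappa$ is the probability of optimism familiar from Thompson
sampling; see, for example, \citet{wang2026}.

\begin{lemma}[Comparison with the actual improvement]
\label{lem:ei}
For $n\geq n_0$ and $x\in\X$,
$$
  |\EI_n(x)-I_n(x)|\leq Cs_n(x),\qquad \EI_n(x)\geq\kappa I_n(x).
$$
\end{lemma}

\begin{proof}
We have $\EI_n(x)=\E(f_n^{\min}-f(x)+U)_+$ with
$U:=f(x)-\mu_n(x)+\sigma s_n(x)\xi$. By~\eqref{eq:error},
$\E|U|\leq Cs_n(x)$. This gives the first bound, because $t\mapsto t_+$ is
$1$-Lipschitz. Again by~\eqref{eq:error}, $U\geq0$ on the event
$\{\xi\geq B/\sigma\}$, which gives the second.
\end{proof}

\begin{proposition}[One-step regret bound]
\label{prop:one-step}
Along a weak-EI trajectory, for $n\geq n_0$,
\begin{equation}
  \theta r_n\leq\EI_n(x_{n+1})\leq(r_n-r_{n+1})+Cs_n(x_{n+1}).
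  \label{eq:one-step}
\end{equation}
If $\eta=1$, then also
\begin{equation}
  r_{n+1}\leq2C\sup_{x\in\X}s_n(x).
  \label{eq:one-step-exact}
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:weak-ei}, $\EI_n(x_{n+1})\geq\eta\EI_n(x^\star)$.
Lemma~\ref{lem:ei} at $x^\star$ and at $x_{n+1}$ then
gives~\eqref{eq:one-step}. If $\eta=1$, the lemma also gives
$\EI_n(x_{n+1})\geq r_n-Cs_n(x^\star)$. Comparing this with the upper bound
in~\eqref{eq:one-step} proves~\eqref{eq:one-step-exact}.
\end{proof}

\section{Leave-one-out radii and regret bounds}
\label{sec:leave-one-out}

\subsection{Reordering the points}

Define the \emph{leave-one-out radius} of order $m\geq1$ by
\begin{equation}
  \eps_m:=\sup_{y_1,\ldots,y_m\in\X}\ \min_{1\leq j\leq m}
  \dist\bigl(k_{y_j},\Span\{k_{y_i}:i\neq j\}\bigr),
  \label{eq:radius}
\end{equation}
where the empty span is $\{0\}$. Adding a point cannot increase the minimum,
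so $1\geq\eps_1\geq\eps_2\geq\cdots$. Let
$\bar\eps_m:=(\eps_1\cdots\eps_m)^{1/m}$.

\begin{lemma}[Reordering]
\label{lem:reordering}
For all $y_1,\ldots,y_m\in\X$,
$$
  \prod_{j=1}^m\dist\bigl(k_{y_j},\Span\{k_{y_i}:i<j\}\bigr)
  \leq\eps_1\cdots\eps_m.
$$
\end{lemma}

\begin{proof}
By Gram--Schmidt orthogonalization, the square of the left-hand side is
$\det[k(y_i,y_j)]_{i,j\leq m}$; both vanish if the $k_{y_j}$ are linearly
dependent. The product is therefore unchanged when the points are permuted.
Place last a point attaining the minimum in~\eqref{eq:radius}. The last factor
is then at most $\eps_m$, and the product of the other factors is at most
$\eps_1\cdots\eps_{m-1}$ by induction.
\end{proof}

\subsection{Finite-budget bound}

We sort the steps into two classes, in the spirit of
\citet[proof of Theorem~2]{bull2011}, and pass to a subsequence as in
\citet[Lemma~4.2]{vp2026}.

\begin{theorem}[Finite-budget bound]
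\label{thm:finite-budget}
Along a weak-EI trajectory, for $N\geq1$ and $m:=\lceil N/2\rceil$,
\begin{equation}
  r_T\leq\max\Bigl\{(1-\theta/2)^mR,\ \frac{2C}{\theta}\,\bar\eps_m\Bigr\}.
  \label{eq:finite-budget}
\end{equation}
\end{theorem}

\begin{proof}
For each of the $N$ indices $n_0\leq n<T$, one of the two terms on the right
of~\eqref{eq:one-step} is at least $\theta r_n/2$. Since $r_n\geq r_T$,
$$
  r_{n+1}\leq(1-\theta/2)r_n
  \qquad\text{or}\qquad
  s_n(x_{n+1})\geq\frac{\theta r_T}{2C}.
$$
If the first inequality holds for at least $m$ indices, monotonicity of the
regret gives $r_T\leq(1-\theta/2)^mR$. Otherwise the second holds at some
indices $n_1<\cdots<n_m$. Put $y_j:=x_{n_j+1}$. The space $V_{n_j}$ contains
$k_{y_i}$ for every $i<j$, so
$$
  \dist\bigl(k_{y_j},\Span\{k_{y_i}:i<j\}\bigr)
  \geq s_{n_j}(y_j)\geq\frac{\theta r_T}{2C}.
$$
Multiplying over $j$ and using Lemma~\ref{lem:reordering} gives
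$\theta r_T/(2C)\leq\bar\eps_m$.
\end{proof}

\section{Rates for Mat\'ern and squared-exponential kernels}
\label{sec:kernels}

\subsection{A common bound on the leave-one-out radii}

Both kernels, normalized to have unit diagonal, are of the form
$k(x,y)=\E\,e^{\ii\omega\cdot(x-y)}$ for a random vector $\omega\in\R^d$. For
the isotropic Mat\'ern kernel of smoothness $\nu>0$, the density of $\omega$ is
$$
  S(\omega)=\beta_0\bigl(\beta_1+|\omega|^2\bigr)^{-\nu-d/2},
$$
where $\beta_0,\beta_1>0$ depend on the kernel parameters. For the
squared-exponential kernel $\exp\{-|x-y|^2/(2\varrho^2)\}$, we have
$\omega\sim\mathcal N(0,\varrho^{-2}I_d)$. Write
$\lVert\,\cdot\,\rVert_2:=(\E|\cdot|^2)^{1/2}$. Expanding the squares shows
that, for real coefficients $c_j$,
\begin{equation}
  \Bigl\lVert\sum_jc_jk_{y_j}\Bigr\rVert_{\Hk}
  =\Bigl\lVert\sum_jc_je^{\ii\omega\cdot y_j}\Bigr\rVert_2.
  \label{eq:isometry}
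\end{equation}

Fix a cube containing $\X$, and let $D>0$ be its diameter. The next lemma
follows a classical principle: polynomial approximation forces a kernel matrix
to be nearly singular, wherever the points lie \citep{schaback1994}. Taylor
expansion inside the spectral integral is also used by
\citet[Section~4.3]{wangZhang2023}.

\begin{lemma}[Cancellation]
\label{lem:cancellation}
If $p,\ell\geq1$ are integers and $m>(p\ell)^d$, then
$$
  \eps_m\leq2p^d\,
  \Bigl\lVert\min\Bigl\{1,\frac{(D|\omega|/\ell)^p}{p!}\Bigr\}\Bigr\rVert_2.
$$
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_m\in\X$. Cut the cube into $\ell^d$ cubes of diameter
$D/\ell$. One of them contains $q:=p^d+1$ of the points, counted with
multiplicity, say $y_1,\ldots,y_q$. The polynomials of total degree less than
$p$ form a space of dimension at most $p^d$. Hence there is a nonzero
$c\in\R^q$ such that $\sum_jc_jP(y_j)=0$ for all these polynomials $P$. After
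relabeling and scaling, $c_1=1$ and $|c_j|\leq1$ for all $j$.

By~\eqref{eq:isometry}, the distance from $k_{y_1}$ to the span of the other
$k_{y_j}$ is at most $\lVert G(\omega)\rVert_2$, where
$$
  G(\omega):=\sum_{j=1}^qc_je^{\ii t_j},\qquad
  t_j:=\omega\cdot(y_j-y_1).
$$
We have $|G(\omega)|\leq q$. By the choice of $c$, the sum is unchanged if each
$e^{\ii t_j}$ is replaced by the Taylor remainder
$e^{\ii t_j}-\sum_{n<p}(\ii t_j)^n/n!$, whose modulus is at most $|t_j|^p/p!$.
Since $|t_j|\leq D|\omega|/\ell$, we also have
$|G(\omega)|\leq q(D|\omega|/\ell)^p/p!$. Finally, $q\leq2p^d$.
\end{proof}

The constants in the next two theorems may depend on $k$, $\X$, $B$, $\sigma$,
$\eta$ and $\mu_0$. They do not depend on $f$, on the initial design or on the
trajectory.

\subsection{Mat\'ern kernels}

Here we fix the degree $p$ and let the number of cubes grow.

\begin{theorem}[Mat\'ern rate]
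\label{thm:matern-rate}
Let $k$ be a Mat\'ern kernel of smoothness $\nu>0$. There is $A>0$ such that
every weak-EI trajectory satisfies
$$
  r_T\leq AN^{-\nu/d},\qquad N\geq1.
$$
\end{theorem}

\begin{proof}
Fix an integer $p>\nu$. For $h>0$, the bound
$S(\omega)\leq\beta_0|\omega|^{-d-2\nu}$ and the substitution $u=h\omega$ give
$$
  \E\min\{1,|h\omega|^{2p}\}
  \leq\beta_0h^{2\nu}\int_{\R^d}\frac{\min\{1,|u|^{2p}\}}{|u|^{d+2\nu}}\,du.
$$
The integral is finite because $0<\nu<p$. For $m>p^d$, let $\ell\geq1$ be the
largest integer with $(p\ell)^d<m$, so that $m^{1/d}\leq2p\ell$. Taking
$h=D/\ell$, Lemma~\ref{lem:cancellation} gives $\eps_m\leq A_0m^{-\nu/d}$ for a
constant $A_0$. Since $\eps_m\leq1$, we may enlarge $A_0$ so that this holds
for all $m\geq1$. Using $m!\geq(m/e)^m$, we obtain
$$
  \bar\eps_m\leq A_0(m!)^{-\nu/(dm)}\leq A_0(e/m)^{\nu/d}.
$$
The result follows from~\eqref{eq:finite-budget}, whose first term decays
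geometrically.
\end{proof}

\subsection{Squared-exponential kernels}

Here we keep a single cube and let the degree grow. The second part of the
proof uses polynomial interpolation to obtain a variance bound of the type
found by \citet[Theorem~2]{yarotsky2013}.

\begin{theorem}[Squared-exponential rates]
\label{thm:se-rate}
Let $k$ be a squared-exponential kernel.
\begin{enumerate}
\item There are $A,b>0$ such that every weak-EI trajectory satisfies
$$
  r_T\leq A\exp\bigl(-b\min\{N,N^{1/d}\log(eN)\}\bigr),\qquad N\geq1.
$$
\item If $d=1$ and $\eta=1$, then for every $b\in(0,1/2)$ there is $A_b>0$ such
that
$$
  r_T\leq A_b\exp\bigl(-bN\log(eN)\bigr),\qquad N\geq1.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $|\varrho\omega|^2$ is chi-squared with $d$ degrees of freedom, so
$\E|\varrho\omega|^{2p}=\prod_{j=0}^{p-1}(d+2j)\leq(2d)^pp!$. With
$\gamma:=\sqrt{2d}\,D/\varrho$, it follows that
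\begin{equation}
  \bigl\lVert(D|\omega|)^p/p!\bigr\rVert_2\leq\gamma^p/\sqrt{p!},
  \qquad p\geq1.
  \label{eq:moment}
\end{equation}

\emph{Weak EI.}
For $m\geq2$, apply Lemma~\ref{lem:cancellation} with $\ell=1$ and
$p=\lceil m^{1/d}\rceil-1$. As $m\to\infty$,
$$
  \eps_m\leq\frac{2p^d\gamma^p}{\sqrt{p!}}
  =\exp\Bigl\{-\Bigl(\frac1{2d}+o(1)\Bigr)m^{1/d}\log m\Bigr\}.
$$
The radii are nonincreasing and at most one, so
$\bar\eps_m\leq\eps_{\lceil m/2\rceil}^{1/2}$. Substitution
in~\eqref{eq:finite-budget} proves the first assertion for large $N$. Since
$r_T\leq R$, enlarging $A$ covers the remaining $N$.

\emph{Exact EI when $d=1$.}
We may assume $r_T>0$. Then $\EI_n(x_{n+1})>0$ for $n_0\leq n<T$,
by~\eqref{eq:one-step}. At a point already queried, $I_n$ and $s_n$ vanish, and
hence so does $\EI_n$. Thus the $N$ points $x_{n_0},\ldots,x_{T-1}$ are
distinct. Let $L_{n_0},\ldots,L_{T-1}$ be their Lagrange polynomials. For a
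real function $u\in\mathcal C^N(\R)$ and $x\in\X$, the remainder formula for
polynomial interpolation gives
$$
  \Bigl|u(x)-\sum_jL_j(x)u(x_j)\Bigr|\leq\frac{D^N}{N!}\sup_\R|u^{(N)}|.
$$
Apply this to the real and imaginary parts of $x\mapsto e^{\ii\omega x}$.
By~\eqref{eq:isometry} and~\eqref{eq:moment},
$$
  s_{T-1}(x)\leq\Bigl\lVert k_x-\sum_jL_j(x)k_{x_j}\Bigr\rVert_{\Hk}
  \leq\sqrt2\,\frac{\gamma^N}{\sqrt{N!}}.
$$
Now~\eqref{eq:one-step-exact} yields
$$
  r_T\leq2\sqrt2\,C\,\frac{\gamma^N}{\sqrt{N!}}
  \leq2\sqrt2\,C\,(e\gamma)^N\exp\bigl(-\tfrac12N\log(eN)\bigr),
$$
which implies the second assertion.
\end{proof}

\section{Minimax comparison}
\label{sec:minimax}

From now on, $\X$ has nonempty interior, $\mu_0=0$ and $B>0$.

\subsection{Minimax classes}

A deterministic method with budget $T$ makes $T$ queries and then recommends a
point $\widehat x\in\X$, possibly one that it has not queried. Each of these
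points is a Borel function of the preceding observations. The loss is
$f(\widehat x)-\min_\X f$. In a randomized method, the points may also depend
measurably on a random seed whose law does not depend on $f$. Let
$$
  \mathcal R_T^{\mathrm{rand}}
  :=\inf_{\text{randomized methods}}\ \sup_{\lVert f\rVert_{\Hk}\leq B}
  \E\Bigl[f(\widehat x)-\min_\X f\Bigr],
$$
and let $\mathcal R_T^{\mathrm{det}}$ be the same infimum over deterministic
methods.

Fix an initial design and a Borel exact EI policy; such policies exist by
Appendix~\ref{app:measurable}. Let $R_T^{\mathrm{EI}}$ be the supremum of its
regret $r_T$ over $\lVert f\rVert_{\Hk}\leq B$. Recommending the first query
point with the smallest observed value turns this policy into a deterministic
method with loss $r_T$. Hence
\begin{equation}
  \mathcal R_T^{\mathrm{rand}}\leq\mathcal R_T^{\mathrm{det}}
  \leq R_T^{\mathrm{EI}},\qquad T\geq n_0.
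  \label{eq:chain}
\end{equation}
In the following theorems, the constants in the lower bounds depend only on
$k$, $\X$ and $B$. Those in the upper bounds may also depend on $\sigma$.

\subsection{Mat\'ern kernels}

\begin{theorem}[Mat\'ern minimax optimality]
\label{thm:matern-minimax}
For a Mat\'ern kernel of smoothness $\nu>0$, there are $A_1,A_2>0$ such that,
for $T\geq2n_0$,
$$
  A_1T^{-\nu/d}\leq\mathcal R_T^{\mathrm{rand}}
  \leq\mathcal R_T^{\mathrm{det}}\leq R_T^{\mathrm{EI}}\leq A_2T^{-\nu/d}.
$$
\end{theorem}

\begin{proof}
Appendix~\ref{app:matern-lower} proves the first inequality by hiding a bump
in a cube that the method does not visit. The others follow
from~\eqref{eq:chain} and Theorem~\ref{thm:matern-rate}, since $N\geq T/2$.
\end{proof}

\subsection{Squared-exponential kernels}

\begin{theorem}[Squared-exponential minimax optimality]
\label{thm:se-minimax}
For a squared-exponential kernel, there are $A_1,A_2,b_1,b_2>0$ such that, for
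$T\geq2n_0$,
$$
  A_1\exp\bigl(-b_1T^{1/d}\log(eT)\bigr)\leq\mathcal R_T^{\mathrm{det}}
  \leq R_T^{\mathrm{EI}}\leq A_2\exp\bigl(-b_2T^{1/d}\log(eT)\bigr).
$$
\end{theorem}

\begin{proof}
Appendix~\ref{app:se-lower} proves the first inequality using a polynomial that
vanishes at every point the method visits. The second is
in~\eqref{eq:chain}. The third follows from Theorem~\ref{thm:se-rate} and
$N\geq T/2$: use part~2 if $d=1$, and use part~1 together with
$N^{1/d}\log(eN)\leq2N$ if $d\geq2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The simplification of the upper bounds comes mainly from
Lemma~\ref{lem:reordering}. An error estimate for kernel interpolation must
predict a prescribed point, and therefore needs well-placed nodes and stable
polynomial reproduction. Here the point to be predicted is chosen after a
linear relation has been found, so the coefficients are bounded by one for
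every configuration. In addition, the two alternatives in
Theorem~\ref{thm:finite-budget} make it unnecessary to solve a regret recursion
or to tune its length to the kernel.

Lemma~\ref{lem:reordering} does not involve the policy. It shows that the
sequential separation radius $\delta_m(k,\X)$ of \citet{vp2026} is at most
$\bar\eps_m$, so it can also replace the width argument in other analyses that
use the decay of these radii for the two kernels. That article contains further
results on which its rate and minimax theorems do not rely, such as the
optimality of its scalar EI constants and the density of the query points under
the no-empty-ball property. We have not revisited them.

\appendix

\section{Measurable policies and minimax bounds}
\label{app:minimax}

\subsection{Measurable exact EI policies}
\label{app:measurable}

We recall the routine argument, also given by
\citet[Proposition~F.1]{vp2026}. For a history
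$((x_j,z_j))_{j\leq n}\in(\X\times\R)^n$, let $K=[k(x_i,x_j)]$,
$\mathbf k(x)=(k(x_j,x))_j$ and $\mathbf z=(z_j)_j$. The formulas
$$
  f_n^{\min}=\min_jz_j,\qquad
  \mu_n(x)=\mathbf k(x)^\top K^\dagger\mathbf z,\qquad
  s_n(x)^2=k(x,x)-\mathbf k(x)^\top K^\dagger\mathbf k(x)
$$
define $\EI_n(x)$ for every history. The pseudoinverse
$K^\dagger=\lim_{t\downarrow0}(K^2+tI)^{-1}K$ is a Borel function of $K$. Hence
$\EI_n(x)$ is Borel in the history and continuous in $x$. For a function with
these two properties and a compact metric space $\X$, the measurable maximum
theorem provides a maximizer that is a Borel function of the history
\citep[Theorem~18.19]{aliprantis2006}.

\subsection{Preliminaries for the lower bounds}

Given a deterministic method, let $Y$ be the set of at most $T+1$ points that it
queries or recommends when the objective is zero. If $f$ vanishes on $Y$, then,
by induction on the queries, the method behaves identically on $f$ and on zero.
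Therefore
\begin{equation}
  f|_Y=0\quad\Longrightarrow\quad
  \text{the loss on $f$ equals }-\min_\X f.
  \label{eq:fooling}
\end{equation}

To bound norms, we use the standard description of an RKHS by a feature map
\citep[Theorem~4.21]{steinwart2008}. If $\Psi$ maps $\X$ into a real Hilbert
space $W$ and $k(x,y)=\langle\Psi(x),\Psi(y)\rangle_W$, then for every
$w\in W$,
\begin{equation}
  g:=\langle w,\Psi(\cdot)\rangle_W\in\Hk
  \qquad\text{and}\qquad
  \lVert g\rVert_{\Hk}\leq\lVert w\rVert_W.
  \label{eq:feature}
\end{equation}

By rescaling the coordinates, we may take $\varrho=1$ in the
squared-exponential case. By translating them, we may assume in both cases that
$Q:=[-a,a]^d\subset\X$ for some $0<a\leq1$.

\subsection{Lower bound for Mat\'ern kernels}
\label{app:matern-lower}

This is the classical bump argument, as in \citet[Theorem~1]{bull2011}.
Apply~\eqref{eq:feature} to $\Psi(x)=e^{-\ii\omega\cdot x}$ in
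$L^2(S(\omega)\,d\omega;\mathbb C)$, regarded as a real Hilbert space. For real
$g\in\mathcal C_c^\infty(\R^d)$, Fourier inversion allows us to take
$w=(2\pi)^{-d}\widehat g/S$, so
$$
  \lVert g|_\X\rVert_{\Hk}^2
  \leq M(g)^2:=(2\pi)^{-2d}\int_{\R^d}
  \frac{|\widehat g(\omega)|^2}{S(\omega)}\,d\omega<\infty.
$$
Fix a real $\psi\in\mathcal C_c^\infty((-1,1)^d)$ with $\psi(0)=1$. Let
$\ell:=\lceil(2T+2)^{1/d}\rceil$ and $h:=a/\ell\leq1$. Cut $Q$ into $\ell^d$
cubes of side $2h$, with centers $y_j$, and put
$\psi_j:=\psi((\cdot-y_j)/h)$. Since
$|\widehat\psi_j(\omega)|=h^d|\widehat\psi(h\omega)|$ and
$S(u/h)\geq h^{2\nu+d}S(u)$, we have $M(\psi_j)\leq h^{-\nu}M(\psi)$. The
functions
$$
  f_j:=-\frac{Bh^\nu}{M(\psi)}\,\psi_j|_\X,\qquad 1\leq j\leq\ell^d,
$$
therefore have norm at most $B$, and their supports are disjoint.

Fix the seed of a randomized method. Since $\ell^d\geq2(T+1)$, at least half of
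the $f_j$ vanish on the corresponding set $Y$. By~\eqref{eq:fooling}, the loss
averaged over $j$ is at least $Bh^\nu/(2M(\psi))$. Taking the expectation over
the seed shows that some $f_j$ has at least this expected loss. As $h$ is of
order $T^{-1/d}$, this proves the lower bound in
Theorem~\ref{thm:matern-minimax}.\qed

\subsection{Lower bound for the squared-exponential kernel}
\label{app:se-lower}

We use a polynomial multiplied by a Gaussian. Such functions describe this RKHS
explicitly \citep{steinwart2006}, and they have been used for lower bounds in
numerical integration \citep{kuo2017}.

Fix a deterministic method and let $p:=\lceil(T+2)^{1/d}\rceil$. Since
$p^d>|Y|$, some nonzero polynomial
$P(x)=\sum_{\alpha\in\{0,\ldots,p-1\}^d}c_\alpha x^\alpha$ vanishes on $Y$.
Multiply it by a real constant so that $\max_Q|P|=1=-\min_QP$. Then
$g(x):=P(x)e^{-|x|^2/2}$ vanishes on $Y$, and $\min_\X g\leq-e^{-d/2}$.

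The power series of $e^{x\cdot y}$ shows that
$\Psi(x)=(x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!})_{\alpha\in\mathbb N_0^d}$ is a
feature map for $k$ with values in $\ell^2(\mathbb N_0^d)$.
By~\eqref{eq:feature},
$$
  \lVert g\rVert_{\Hk}\leq\Bigl(\sum_\alpha\alpha!\,c_\alpha^2\Bigr)^{1/2}
  \leq\sum_\alpha\alpha!\,|c_\alpha|=\sum_\alpha|\partial^\alpha P(0)|.
$$
Markov's inequality states that
$\max_{[-a,a]}|u'|\leq(n^2/a)\max_{[-a,a]}|u|$ for every polynomial $u$ of
degree at most $n$ \citep[Theorem~5.1.8]{borwein1995}. Applying it one variable
at a time gives $|\partial^\alpha P(0)|\leq(p^2/a)^{|\alpha|}$. Hence
$$
  \lVert g\rVert_{\Hk}\leq M_p:=p^d(p^2/a)^{dp}.
$$
The function $Bg/M_p$ has norm at most $B$. By~\eqref{eq:fooling}, the loss on
it is at least $Be^{-d/2}/M_p$, a quantity that does not depend on the method.
Since $\log M_p=O(T^{1/d}\log(eT))$, this proves the lower bound in
Theorem~\ref{thm:se-minimax}.\qed

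\end{document}
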